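\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convolution powers of bi-$s^*$-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $-1<s<0$, a bi-$s^*$-concave distribution function $F$ may have polynomial tails, and its Cs\"org\H{o}--R\'ev\'esz constant satisfies $\gamma(F)\le 1/(1+s)$. We determine how far this extends to the convolution powers $F_k$ when the variance is finite. If $F$ has finite positive variance and lower Weibull tail exponent $\beta\in[0,1)$, then
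$$
\limsup_{k\to\infty}\gamma(F_k)\ \ge\ \frac{1}{\beta(2-\beta)},
$$
and equality can occur for every such $\beta$. Hence a law of finite variance whose convolution powers are all bi-$s^*$-concave has tails at most $\exp(-x^{1-\sqrt{|s|}-o(1)})$, and the exponent $1-\sqrt{|s|}$ is optimal. Light tails do not suffice: for each $s\in(-1,0)$ some sub-Gaussian $s$-concave density has $\gamma(F_k)=\infty$ for all $k\ge2$. In contrast, if $F$ is bi-log-concave, then $F_k$ has a log-concave density once $k$ exceeds a universal constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: the bi-$s^*$-concave class}
\label{sec:intro}

\cite{LW} embedded the bi-log-concave distribution functions of \cite{DKW} in a one-parameter scale of classes, wide enough to contain the Student and Pareto laws. \cite{LMW} went on to build confidence bands for these classes.

We need some notation. Write $\bar F=1-F$ and $J(F)=\{x:0<F(x)<1\}$. For $a\le1$, a continuous distribution function $F$ belongs to the {\sl bi-$a$-concave} class $\cP_a$ if $F^a/a$ and $\bar F^a/a$ are concave on $J(F)$. For $a=0$ these functions are replaced by $\log F$ and $\log\bar F$. Likewise, a density $f$ is $s$-concave if $\{f>0\}$ is an interval on which $f^s/s$ (or $\log f$, if $s=0$) is concave. For $s>-1$ put $s^*=s/(1+s)$.

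\begin{theorem}[\citealp{LW}]
\label{thm:LW}
Let $a\le 1$ and $s>-1$.\\
(i) \ A continuous distribution function $F$ lies in $\cP_a$ if and only if it has on $J(F)$ a bounded, positive, locally Lipschitz derivative $f$ with
$$
-(1-a)\frac{f^2}{\bar F}\ \le\ f'\ \le\ (1-a)\frac{f^2}{F}\qquad\text{a.e.}
$$
(ii) \ If $F$ has an $s$-concave density, then $F\in\cP_{s^*}$.
\end{theorem}

The Cs\"org\H{o}--R\'ev\'esz constant of $F$ is
$$
\gamma(F)\equiv\esssup_{x\in J(F)}F(x)\bar F(x)\frac{|f'(x)|}{f^2(x)} .
$$
We set $\gamma(F)=\infty$ unless $F$ is continuous with a positive, locally absolutely continuous density on $J(F)$. Finiteness of $\gamma(F)$ is the main hypothesis in the strong approximation of the quantile process by \cite{CR}. Theorem~\ref{thm:LW} gives
\begin{equation}
\label{eq:LWbound}
\gamma(F)\le\frac1{1+s}\qquad\text{for }F\in\cP_{s^*}.
\end{equation}

\section{Questions and answers: sums of independent copies}
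\label{sec:questions}

Let $X,X_1,X_2,\dots$ be independent with distribution function $F$, and let $F_k$ be the distribution function of $X_1+\dots+X_k$. Observations are often totals or averages, so one would like to have \eqref{eq:LWbound} for $F_k$ as well.
\begin{description}
\item[Question 1] Let $s<0$. How heavy can the tails of a law with finite variance be, if all $F_k$ lie in $\cP_{s^*}$ or at least satisfy \eqref{eq:LWbound}?
\item[Question 2] If $F$ has an $s$-concave density with light tails, is $\gamma(F_k)$ finite?
\item[Question 3] For $s\ge0$, how much of the gap between bi-$s^*$-concavity and $s$-concavity remains after convolution?
\end{description}

The closure results known to us do not reach two factors of negative index. \cite{BMP} proved that convolution preserves log-concavity of $\bar F$. \cite{Saumard} showed that $\cP_0$ is stable under convolution with log-concave laws, and gave a covariance criterion for the case of two bi-log-concave factors. The convolution rule that comes from the theory of \cite{Borell} requires the two indices to have a non-negative sum. Closest to Question 3 is the work on unimodality of high convolutions. \cite{BK} gave counterexamples, and \cite{OR} proved a positive result for lattice laws with finite support and a condition at the endpoints. Their number of summands depends on the law.

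Our answer to Question 1 relates two affine invariants.

\begin{definition}
The {\sl lower Weibull tail exponent} and the {\sl limiting Cs\"org\H{o}--R\'ev\'esz constant} of $F$ are
$$
\beta(F)\equiv\liminf_{x\to\infty}\frac{\log\big(-\log P(|X|>x)\big)}{\log x},
\qquad
\Gamma(F)\equiv\limsup_{k\to\infty}\gamma(F_k).
$$
Both take values in $[0,\infty]$.
\end{definition}

In Section~\ref{sec:lower} we prove that every $F$ with finite positive variance and $\beta(F)=\beta<1$ has $\Gamma(F)\ge1/(\beta(2-\beta))$. No regularity of the tails is assumed. Section~\ref{sec:sharp} shows that the bound is attained, so that the critical tail exponent in Question 1 is exactly $1-\sqrt{|s|}$. Section~\ref{sec:light} answers Question 2 negatively for every $s\in(-1,0)$. Section~\ref{sec:positive} answers Question 3: for $s\ge0$ and $k$ above a universal constant, $F_k$ satisfies a converse of Theorem~\ref{thm:LW}(ii) with a nearly optimal index.

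Three examples show what the lower bound says.

\begin{example}
The $t$ distribution with $r$ degrees of freedom lies in $\cP_{-1/r}$ and has $\gamma(F)=1+1/r$; see \cite{LW}. For $r>2$ its standardized sums converge to the normal law, whose constant is $1$. But $\beta(F)=0$, so the sequence $\gamma(F_k)$ is unbounded and no single class $\cP_a$ contains all the $F_k$. The same conclusion holds for lognormal laws, and for Pareto and $F$ distributions with finite variance.
\end{example}

\begin{example}
The Cauchy law has $\beta(F)=0$. Since it is stable, $F_k\in\cP_{-1}$ and $\gamma(F_k)=2$ for every $k$. So the assumption of finite variance cannot simply be dropped.
\end{example}

\begin{example}
The density $\frac14\exp(-\sqrt{|x|})$ has $\beta(F)=1/2$, and hence $\Gamma(F)\ge4/3$. Yet $F\bar F|f'|/f^2\to1$ as $|x|\to\infty$. As the proof will show, the excess arises where the Gaussian part of $\bar F_k$ gives way to the part produced by one large summand.
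\end{example}

\section{Heavy tails of $F$ force large values of $\gamma(F_k)$}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Suppose that $F$ has finite positive variance and $\beta(F)<1$. Then
$$
\Gamma(F)\ \ge\ \frac1{\beta(F)\,(2-\beta(F))},
$$
where the right side is $\infty$ if $\beta(F)=0$.
\end{theorem}

Since $\beta(2-\beta)=1-(1-\beta)^2$, comparison with \eqref{eq:LWbound} gives the following.

\begin{corollary}
\label{cor:tails}
Let $s\in(-1,0)$. If $F$ has finite variance and $F_k\in\cP_{s^*}$ for all large $k$, then $\beta(F)\ge1-\sqrt{|s|}$. That is, for every $\beta<1-\sqrt{|s|}$,
$$
P(|X|>x)\le\exp(-x^\beta)\qquad\text{for all large }x.
$$
\end{corollary}

\begin{remark}
When $-\log\bar F(x)\sim x^\beta$, the passage from the Gaussian range to the range of one large summand is well understood; see \cite{Nagaev} and \cite{BKLP}. At the transition the slope of the rate function drops by the factor
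$$
R=(2-\beta)/\beta ,
$$
whose reciprocal appears in Section 2 of the latter paper. We show that, for an arbitrary tail that is heavier along a sequence, a drop of at least this size occurs for suitable $k$. Moreover, it takes place on the scale on which $\bar F_k$ changes by a bounded factor, which is the scale measured by $\gamma$. The choice of scales in Step 1 is in the spirit of P\'olya peaks.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\beta\in(\beta(F),1)$ and put $R=(2-\beta)/\beta$. It suffices to show that
\begin{equation}
\label{eq:goal}
\Gamma(F)\ge\frac{(R+1)^2}{4R}=\frac1{\beta(2-\beta)} .
\end{equation}
If $F$ has an atom, so does every $F_k$, and $\Gamma(F)=\infty$. So let $F$ be continuous, with $EX=0$ and $EX^2=1$. Replacing $X$ by $-X$ if necessary, we have $\liminf_{u\to\infty}u^{-\beta}(-\log\bar F(u))=0$.
\smallskip

\noindent{\bf Step 1: the number of summands.}
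Let $\Lambda(u)=-\log(u^2\bar F(u))$. This function is continuous, tends to $\infty$ because the variance is finite, and satisfies $\liminf_{u\to\infty}\Lambda(u)/u^\beta=0$. Choose $y_0\ge1$ with $\Lambda\ge1$ on $[y_0,\infty)$. Let $y=y_n$ minimize $\Lambda(u)/u^\beta$ over $[y_0,n]$, and put $L=\Lambda(y)$. All limits below are as $n\to\infty$. We have $y\to\infty$, $L\to\infty$, $L=o(y^\beta)$, and
\begin{equation}
\label{eq:peak}
\bar F(vy)\le(vy)^{-2}\exp(-Lv^\beta)\quad\text{for }y_0/y\le v\le1,
\end{equation}
with equality at $v=1$. Define
$$
b=2(1-\beta),\qquad \xi_*=\frac12+\frac1b,\qquad k=\Big\lfloor\frac{y^2}{bL}\Big\rfloor,\qquad \ell=\frac yL .
$$
Then $\xi_*>1$, $1-1/\xi_*=1/R$, and $1\ll\ell\ll\sqrt k\ll y$. Put $K=b(\xi_*+2)$, and fix $\epsilon\in(0,1)$ with $K\epsilon^{1-\beta}\le1/2$. By \eqref{eq:peak}, $p=\bar F(\epsilon y)$ satisfies
\begin{equation}
\label{eq:kp}
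kp\le\exp(-L\epsilon^\beta)\quad\text{for large }n.
\end{equation}
Let $G_m$ be the distribution function of a sum of $m$ independent copies of $X$, each conditioned on $X\le\epsilon y$. The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:trunc}
Fix an integer $j\ge0$ and $t\in\RR$. Uniformly in $\zeta\in(-\infty,\xi_*+1]$,
\begin{align}
\log\bar G_{k-j}(\zeta y)&=-L\big(b\zeta_+^2/2+o(1)\big),\label{eq:rough}\\
\bar G_{k-j}(\zeta y+t\ell)\big/\bar G_{k-j}(\zeta y)&=(1+o(1))\exp(-b\zeta_+t).\label{eq:fine}
\end{align}
\end{lemma}

\noindent{\bf Step 2: the location.}
Let $S=X_1+\dots+X_k$ and $H=F_k$. Call $X_i$ {\sl large} if $X_i>\epsilon y$. Let $N$ be the number of large summands, and let $Yy$ be their sum. Then
\begin{equation}
\label{eq:cond}
P(S>x\mid N,Y)=\bar G_{k-N}(x-Yy).
\end{equation}
The function $w(\xi)=P(N=0\mid S>\xi y)$ is continuous. By \eqref{eq:kp} and \eqref{eq:rough}, uniformly for $0\le\xi\le\xi_*+1$,
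\begin{equation}
\label{eq:gauss}
P(N=0,\ S>\xi y)=\exp\{-L(b\xi^2/2+o(1))\}.
\end{equation}
Fix $\xi_0\in(0,1)$ with $b\xi_0^2/2<\epsilon^\beta$. Since $P(N\ge1)\le kp$, we get $w(\xi_0)\to1$.

On the other hand, equality in \eqref{eq:peak} gives $k\bar F(y)\sim e^{-L}/(bL)$. So, uniformly for $1\le\xi\le\xi_*+1$,
\begin{align*}
\bar H(\xi y)&\ge k\bar F(y)(1-p)^{k-1}\bar G_{k-1}((\xi-1)y)\\
&=\exp\{-L(1+b(\xi-1)^2/2+o(1))\}.
\end{align*}
In this range, therefore, $w(\xi)\le\exp\{-L(b(\xi-\xi_*)+o(1))\}$. For large $n$ we can thus choose $\xi=\xi_n$ with
\begin{equation}
\label{eq:choice}
w(\xi)=\frac1{R+1},\qquad \xi_0\le\xi\le\xi_*+o(1).
\end{equation}
From now on $x=\xi y$.
\smallskip

\noindent{\bf Step 3: the large summands.}
Since $P(N>j)\le(kp)^{j+1}$, \eqref{eq:kp} and \eqref{eq:gauss} give a fixed $j_0$ with
\begin{equation}
\label{eq:many}
P(N>j_0)=o(\bar H(x)).
\end{equation}
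We claim that for each $\delta\in(0,1-\epsilon)$,
\begin{equation}
\label{eq:gap}
P(N\ge1,\ Y\le1-\delta\mid S>x)\to0 .
\end{equation}
Let $g(v)=b(\xi_*v-v^2/2)=(2-\beta)v-(1-\beta)v^2$. This function is subadditive on $[0,\infty)$. Also $g(v)<v^\beta$ for $0<v<1$, since $g(v)/v$ is the tangent line at $1$ of the strictly convex function $v^{\beta-1}$.

The quantity $\xi^2-(\xi-Y)_+^2$ is non-decreasing in $\xi\ge0$. Hence \eqref{eq:rough}, \eqref{eq:gauss} and \eqref{eq:choice} give, uniformly for $j\le j_0$ and $0\le Y\le1$,
$$
\bar G_{k-j}(x-Yy)\le\bar H(x)\exp\{L(g(Y)+o(1))\}.
$$
By \eqref{eq:cond} and subadditivity, for $1\le j\le j_0$,
$$
P(N=j,\ Y\le1-\delta\mid S>x)\le e^{o(L)}\Big(k\,E\big[e^{Lg(X/y)};\ \epsilon<X/y\le1-\delta\big]\Big)^j .
$$
Let $2\eta>0$ be the minimum of $v^\beta-g(v)$ on $[\epsilon,1-\delta]$. Divide $(\epsilon,1-\delta]$ into finitely many intervals $(v,v']$, on each of which $g\le g(v)+\eta$. By \eqref{eq:peak} and $k=o(y^2)$, each interval contributes at most $k\bar F(vy)e^{L(g(v)+\eta)}\le e^{-\eta L}$ to the expression in parentheses. Together with \eqref{eq:many}, this proves \eqref{eq:gap}.
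\smallskip

\noindent{\bf Step 4: the local limit.}
Put $\rho=(1-Y/\xi)_+\in[0,1]$. Pass to a subsequence along which $\xi\to\xi_\infty\in[\xi_0,\xi_*]$ and the conditional law of $\rho$ given $S>x$ converges to some $\pi$. By \eqref{eq:choice} and \eqref{eq:gap}, $\pi$ has mass $1/(R+1)$ at $1$, and the rest of its mass lies in $[0,1-1/\xi_*]=[0,1/R]$. By \eqref{eq:cond}, \eqref{eq:many} and \eqref{eq:fine} with $\zeta=\xi-Y$, for each $t\in\RR$,
$$
\frac{\bar H(x+t\ell)}{\bar H(x)}=E\big[e^{-b\xi\rho t}\mid S>x\big]+o(1)\ \longrightarrow\ T(t)\equiv\int e^{-b\xi_\infty rt}\,\pi(dr).
$$

Suppose that $\Gamma(F)<\infty$, and take any $c>\max\{1,\Gamma(F)\}$. Since $x-\ell\gg\sqrt k$, we have $H(x-\ell)\to1$. So for large $n$ the density $h$ of $H$ satisfies $\bar Hh'+ch^2\ge0$ a.e.\ on $[x-\ell,x+\ell]$. This says that $\bar H^{1-c}$ is convex there. Hence $T^{1-c}$ is convex on $[-1,1]$, and $T(0)T''(0)\le cT'(0)^2$.

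Let $m\le1/R$ be the mean of $\pi$ conditioned on $[0,1/R]$. By Jensen's inequality,
$$
c\ \ge\ \frac{\int r^2\,\pi(dr)}{\big(\int r\,\pi(dr)\big)^2}\ \ge\ \frac{(R+1)(1+Rm^2)}{(1+Rm)^2}\ \ge\ \frac{(R+1)^2}{4R}.
$$
The last step holds because $(1+Rm^2)/(1+Rm)^2$ decreases in $m\in[0,1]$. As $(R+1)^2/(4R)>1$, this proves \eqref{eq:goal}.
\end{proof}

\section{The exponent $1-\sqrt{|s|}$ is sharp}
\label{sec:sharp}

Fix $\beta\in(0,1)$ and put $\tau=1/R=\beta/(2-\beta)$. Let $Z$ be standard normal, and let $W$ be independent of $Z$ with $P(W>u)=\exp(1-u^\tau)$ for $u\ge1$.

\begin{theorem}
\label{thm:sharp}
The distribution function $F$ of $X=\sqrt W\,Z$ has finite variance, and
$$
\beta(F)=\beta,\qquad\Gamma(F)=\frac1{\beta(2-\beta)} .
$$
If $s\in(-1,0)$ and $\beta>1-\sqrt{|s|}$, then $F_k\in\cP_{s^*}$ for all large $k$.
\end{theorem}

By symmetry, $P(|X|>x)/2\le P(|X_1+\dots+X_k|>x)\le kP(|X|>x/k)$, so each $F_k$ also has tail exponent $\beta$. Taking a high power $F_k$ in place of $F$ and using Corollary~\ref{cor:tails}, we obtain the answer to Question 1.

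\begin{corollary}
\label{cor:exact}
For $s\in(-1,0)$, the infimum of $\beta(F)$ over all $F$ with finite variance and $F_k\in\cP_{s^*}$ for every $k\ge1$ equals $1-\sqrt{|s|}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The event $\{|X|>x\}$ lies between the intersection and the union of $\{W>x^{2-\beta}\}$ and $\{|Z|>x^{\beta/2}\}$. So $-\log P(|X|>x)$ is of order $x^\beta$, and $\beta(F)=\beta$.

Let $\mu=EW$ and $V=(W_1+\dots+W_k)/(k\mu)\ge1/\mu$, where the $W_i$ are independent copies of $W$. Up to scale, $F_k$ is the distribution function $H$ of $\sqrt V Z$. Its density $h$ is even, bounded, smooth and positive. With $\Phi$ and $\phi$ the standard normal distribution function and density, and $z=x/\sqrt V$,
\begin{equation}
\label{eq:mix}
\bar H(x)=E\bar\Phi(z),\quad h(x)=E\big[V^{-1/2}\phi(z)\big],\quad -h'(x)=xE\big[V^{-3/2}\phi(z)\big].
\end{equation}
Put $C_k(x)=\bar H(x)|h'(x)|/h^2(x)$. We shall prove that
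\begin{equation}
\label{eq:upper}
\limsup_{k\to\infty}\ \sup_{x\ge0}C_k(x)\le\frac{(R+1)^2}{4R}=\frac{1}{\beta(2-\beta)}.
\end{equation}
With Theorem~\ref{thm:lower}, this gives the value of $\Gamma(F)$. Since $h$ is even and $h'\le0$ on $[0,\infty)$, it also gives the last assertion, by Theorem~\ref{thm:LW}(i).

Take any sequences $k\to\infty$ and $x=x_k\ge0$. We may pass to subsequences. If $x\to x_\infty<\infty$, the law of large numbers and \eqref{eq:mix} give $C_k(x)\to x_\infty\bar\Phi(x_\infty)/\phi(x_\infty)\le1$. So let $x\to\infty$. Let $Q$ be the probability measure with density proportional to $V^{1/2}\exp(-x^2/(2V))$ with respect to $P$. The inequality $\bar\Phi(z)\le\phi(z)/z$ and \eqref{eq:mix} give
\begin{equation}
\label{eq:Q}
C_k(x)\le E_QV^{-2}\big/(E_QV^{-1})^2 .
\end{equation}

\noindent{\bf Step 1: rescaling.}
We use the one-large-summand estimate for Weibull-like tails \citep[Theorem 2]{BKLP}: if $t_k\gg k^{1/(2-\tau)}$, then $\log P(W_1+\dots+W_k-k\mu>t_k)\sim-t_k^\tau$. With $B=(k\mu)^\tau$, it yields
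$$
\log P(V>v_k)\sim-B(v_k-1)^\tau\quad\text{whenever }\liminf v_k>1 .
$$
Assume that $x^2/B\to\kappa\in[0,\infty]$.

If $\kappa<\infty$, put $U=V$, $A=x^2$ and $I(t)=(t-1)_+^\tau/\kappa$. For $\kappa=0$ this means $I=0$ on $(0,1]$ and $I=\infty$ on $(1,\infty)$. If $\kappa=\infty$, put $v=(x^2/B)^{1/(1+\tau)}$, $U=V/v$, $A=x^2/v=Bv^\tau$ and $I(t)=t^\tau$.

In all cases $A\to\infty$, eventually $EU\le1$, and $Q$ has density proportional to $U^{1/2}e^{-A/(2U)}$. Moreover,
$$
-A^{-1}\log P(U>t)\to I(t)\qquad\text{for }t>0,\ t\ne1 .
$$
The right side of \eqref{eq:Q} is unchanged when $V$ is replaced by $U$.
\smallskip

\noindent{\bf Step 2: the minimizers.}
Let $D(t)=1/(2t)+I(t)$, with minimum $D_0$ and set of minimizers $M$. We show that $M$ is a single point or equals $\{1,R\}$. For $\kappa\in\{0,\infty\}$ it is clearly a single point.

Let $0<\kappa<\infty$. Then $D$ decreases on $(0,1]$, and on $(1,\infty)$ its derivative has the sign of $t^2(t-1)^{\tau-1}-\kappa/(2\tau)$. This expression first decreases and then increases, so $D$ has at most one local minimum $t>1$. If both $1$ and $t$ are minimizers, then
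$$
\frac{t-1}{2t}=\frac{(t-1)^\tau}{\kappa}\qquad\text{and}\qquad\frac1{2t^2}=\frac{\tau(t-1)^{\tau-1}}{\kappa}.
$$
Dividing one equation by the other gives $t=1/\tau=R$.
\smallskip

\noindent{\bf Step 3: concentration.}
For every open set $O\supset M$ we claim that
\begin{equation}
\label{eq:conc}
E_Q[1+U^{-2};\ U\notin O]\to0 .
\end{equation}
The normalizing constant $E[U^{1/2}e^{-A/(2U)}]$ is at least $t^{1/2}e^{-A/(2t)}P(U>t)$ for each $t$. As $D$ is left-continuous, it is at least $\exp\{-A(D_0+o(1))\}$.

Now consider $E[(U^{1/2}+U^{-3/2})e^{-A/(2U)};\,U\notin O]$, and fix a small $\eta>0$. The event $U\le\eta$ eventually contributes at most $e^{-A/(4\eta)}$. The event $U>1/\eta$ contributes at most $2P(U>1/\eta)^{1/2}$, by the Cauchy--Schwarz inequality. If $\eta$ is small enough, both terms are $O(e^{-A(D_0+1)})$.

Cover $[\eta,1/\eta]\setminus O$ by finitely many intervals $(t,t']$ with $t>0$, $t\ne1$. Each contributes $O(e^{-A/(2t')}P(U>t))$. Since $D$ is lower semicontinuous, the intervals can be taken so short that $1/(2t')+I(t)>D_0$ for all of them. This proves \eqref{eq:conc}.
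\smallskip

Along a subsequence, therefore, the law of $1/U$ under $Q$ converges, together with its first two moments, to the law of a variable $\rho$ with values in an interval $[m,Rm]$, where $m>0$. From $(\rho-m)(Rm-\rho)\ge0$ we get Kantorovich's inequality
$$
E\rho^2\le(R+1)mE\rho-Rm^2\le\frac{(R+1)^2}{4R}(E\rho)^2 .
$$
With \eqref{eq:Q}, this proves \eqref{eq:upper}.
\end{proof}

\section{Light tails are not enough when $s<0$}
\label{sec:light}

Corollary~\ref{cor:tails} has no converse, even for $s$-concave densities.

\begin{theorem}
\label{thm:light}
For each $s\in(-1,0)$ there is an even $s$-concave density $f$ with $f(x)=O(e^{-x^2})$ and $\gamma(F_k)=\infty$ for every $k\ge2$. In particular, no $F_k$ with $k\ge2$ belongs to any class $\cP_a$.
\end{theorem}

The proof rests on the fact that a finite value of $\gamma$ prevents a steep fall of the tail from being followed by a long plateau.

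\begin{lemma}
\label{lem:plateau}
Suppose that $\gamma=\gamma(H)<\infty$. If $x<y<z$ lie in $J(H)$, $H(x)\ge1/2$ and $\bar H(x)\ge e\bar H(y)$, then
$$
\frac{z-x}{y-x}\le\Big(\frac{\bar H(y)}{\bar H(z)}\Big)^{1+2\gamma}.
$$
\end{lemma}

\begin{proof}
The function $m=\bar H/h$ satisfies $(-\log\bar H)'=1/m$, and $m'=-1-\bar Hh'/h^2\le2\gamma$ a.e.\ on $[x,z]$. By the mean value theorem, $m\le y-x$ at some point of $(x,y)$. Hence $m(t)\le(1+2\gamma)(t-x)$ for $t\in[y,z]$. Now integrate $1/m$ over $[y,z]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Let $\alpha=-1/s^*>0$, so that $1/s=-\alpha-1$, and let $x_j=j!$ for $j\ge1$. Define an even function $\psi$ by $\psi=1$ on $[0,1]$ and, recursively,
$$
v_j=\psi(x_j),\qquad\epsilon_j=\exp(-v_j-x_{j+2}^2),\qquad\psi(x_j+t)=v_j(1+t/\epsilon_j)
$$
for $0\le t\le x_{j+1}-x_j$. The slopes $v_j/\epsilon_j$ increase, so $\psi$ is convex. On $[x_{j+1},x_{j+2}]$ we have $\psi(x)\ge1/\epsilon_j\ge e^{x^2}$. Thus, for a suitable $c$, the function $f=c\psi^{-\alpha-1}$ is an $s$-concave density with $f(x)=O(e^{-x^2})$.

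Fix $k\ge2$ and $\delta\in(0,1/2)$. Put $H=F_k$ and $q_j=(c/\alpha)(\epsilon_j/v_j)^{\alpha+1}x_j^{-\alpha}$, and let $j\to\infty$. By convexity, $\psi(x_j+t)\ge v_jt/\epsilon_j$ for all $t>0$. Hence
$$
\bar F((1+u)x_j)\le q_ju^{-\alpha}\qquad\text{for }u>0 .
$$
Suppose that a sum of $k$ terms exceeds $(k+\delta)x_j$ and that no term exceeds $3x_j/2$. Then one term exceeds $(1+\delta/k)x_j$ and another exceeds $x_j/(2k)$. Therefore
\begin{align*}
\bar H((k+\delta)x_j)&\le k\bar F(3x_j/2)+k^2\bar F((1+\delta/k)x_j)\,\bar F(x_j/(2k))\\
&\le(k2^\alpha+o(1))q_j .
\end{align*}
For large $j$ we have $\psi(x_j+t)\le2v_jt/\epsilon_j$ when $kx_j\le t\le(k+1)x_j$. By symmetry it follows that
$$
\bar H((k+1)x_j)\ge\tfrac12\bar F((k+1)x_j)\ge c_1q_j ,
$$
where $c_1>0$ depends only on $k$ and $\alpha$. Finally, since $q_j=O(e^{-v_j})$,
$$
\bar H((k-\delta)x_j)\ge\bar F(x_j-1)^k\ge(cv_j^{-\alpha-1})^k\gg q_j .
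$$
If $\gamma=\gamma(H)$ were finite, Lemma~\ref{lem:plateau} at these three points would give
$$
\frac{1+\delta}{2\delta}\le\Big(\frac{k2^\alpha}{c_1}\Big)^{1+2\gamma}.
$$
This is false for small $\delta$.
\end{proof}

\section{For $s\ge0$, boundedly many summands give log-concavity}
\label{sec:positive}

At $s=0$ the situation is reversed: convolution improves the shape constraint, uniformly over the class.

\begin{theorem}
\label{thm:positive}
There is a universal integer $k_0$ such that, for all $k\ge k_0$:\\
(i) \ If $F\in\cP_0$, then $F_k$ has a log-concave density.\\
(ii) \ If $F\in\cP_a$ with $0<a\le1$, then $F_k$ has a $t$-concave density, where $t^*=a/(k+k_0)$.
\end{theorem}

The next two examples limit possible improvements.

\begin{example}
Let $F(x)=x^{1/a}$ on $[0,1]$, so that $F\in\cP_a$. On $[0,1]$, $F_k$ is a multiple of $x^{k/a}$. Hence the index $t^*$ in (ii) cannot be raised above $a/k$.
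\end{example}

\begin{example}
\label{ex:three}
Let $f(x)=e^{|x|}/2$ for $|x|\le d\equiv\log2$. The ratio $f/F$ decreases on $(-d,0)$ and equals $1$ on $[0,d)$, so $F\in\cP_0$ by symmetry. The density $f_2=f*f$ is even. It equals $e^{-x}+(x-1)e^x/4$ on $[0,d]$ and $(2d-x)e^x/4$ on $[d,2d]$. Its derivative jumps by $-2$ at $0$ and is continuous at $\pm d$. Thus the even density $f_3=f*f_2$ satisfies
$$
f_3''(0)=-1+\int_0^d\Big(e^{-x}+\frac{(x+1)e^x}4\Big)e^x\,dx=\frac32\log2-\frac{13}{16}>0 .
$$
So $f_3$ is not even unimodal, and $k_0\ge4$.
\end{example}

The proof combines exponential tilting with a local limit theorem, as in the uniform saddlepoint approximations of \cite{Jensen} for log-concave densities. What has to be shown is that bi-log-concavity controls all the tilts. Let $M(\lambda)=Ee^{\lambda X}$. When $M(\lambda)<\infty$, let $X_\lambda$ have density $f_\lambda(x)=e^{\lambda x}f(x)/M(\lambda)$, mean $\mu_\lambda$ and variance $\sigma_\lambda^2$. In this section $C$ and all implied constants are universal.

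\begin{lemma}
\label{lem:tilt}
If $F\in\cP_0$ and $M(\lambda)<\infty$, then $W=(X_\lambda-\mu_\lambda)/\sigma_\lambda$ has a density bounded by $C$, $EW^4\le C$, and $|Ee^{iuW}|\le C/|u|$.
\end{lemma}

\begin{proof}
By an affine change we may assume that $F(0)=f(0)=1/2$ and $\lambda\ge0$. The hazard $r=f/\bar F$ is non-decreasing, $f/F$ is non-increasing, and both equal $1$ at $0$. So $P(|X|>x)\le e^{-x}$ for $x\ge0$. By Theorem~\ref{thm:LW}(i), $f_\lambda'\le(\lambda+1)f_\lambda$ a.e.\ on $J(F)\cap(0,\infty)$. Put
$$
\Pi=\sup_{x\in J(F),\,x\le0}\Big\{f_\lambda(x)+\int_x^{\sup J(F)}(f_\lambda')_+\Big\}.
$$
Then $f_\lambda\le\Pi$, and $f_\lambda$ has total variation at most $2\Pi$ on $\RR$. Hence $|Ee^{iuX_\lambda}|\le2\Pi/|u|$ and $\sigma_\lambda\ge1/(\sqrt{12}\,\Pi)$. It therefore suffices to find $\ell>0$ with
\begin{equation}
\label{eq:ell}
\Pi\le C/\ell,\qquad E(X_\lambda-\mu_\lambda)^4\le C\ell^4 .
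\end{equation}
We use an elementary bound. Suppose that $p$ is non-decreasing and $g$ is unimodal on an interval starting at $x$, with $0\le p\le p_*$ and $0\le g\le g_*$. Then
\begin{equation}
\label{eq:var}
(pg)(x)+\int((pg)')_+\le p_*\Big(g(x)+\int(g')_+\Big)+g_*\int p'\le2p_*g_* .
\end{equation}

If $\lambda\le1/2$, take $\ell=1$. Since $M(\lambda)\ge1/2$, the moment bound follows from the tail bound. On $x\le0$, apply \eqref{eq:var} with $p=r\le1$ and the log-concave function $g=e^{\lambda x}\bar F/M(\lambda)\le2$. This gives $\Pi\le4+3/2$.

If $\lambda>1/2$, let $g=\lambda e^{\lambda x}\bar F/M(\lambda)$. This is the density of $X_\lambda-\mathcal E/\lambda$, where $\mathcal E$ is an independent standard exponential variable, and it is log-concave. Let $\ell$ be its standard deviation. A log-concave density with standard deviation $\ell$ has maximum $g_*\le1/\ell$ and fourth central moment at most $C\ell^4$; see \citet[Section 5]{LV}. Jensen's inequality now gives the moment bound in \eqref{eq:ell}.

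We have $f_\lambda=(r/\lambda)g$ and $g'=(\lambda-r)g$. By \eqref{eq:var}, the interval $\{r\le4\lambda\}$ contributes at most $8g_*$ to $\Pi$. Where $r>4\lambda$ we have $x>0$, and so
$$
(f_\lambda')_+\le3\lambda f_\lambda=3rg\le4(r-\lambda)g=-4g' .
$$
Thus $\Pi\le12g_*\le12/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $F\in\cP_0$. Take $W$ as in Lemma~\ref{lem:tilt}, and put $\omega(u)=Ee^{iuW}$. By Taylor expansion of $\log\omega$, there is a universal $\delta>0$ such that for $|u|\le\delta\sqrt k$,
$$
\omega(u/\sqrt k)^k=e^{-u^2/2}\Big(1-\frac{iu^3EW^3}{6\sqrt k}\Big)+O\Big(\frac{u^4+u^6}{k}\,e^{-u^2/4}\Big).
$$
For $|u|\ge\delta$, write $|\omega(u)|=E\cos(uW-\theta)$. The set of $w\in[-2,2]$ with $uw-\theta$ within $\eta\le1$ of $2\pi\mathbb Z$ has length at most $\eta(2+4/\delta)$. So it has probability at most $1/4$ for a universal $\eta>0$. As $P(|W|\le2)\ge3/4$, we get $|\omega(u)|\le(1+\cos\eta)/2<1$.

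Use this bound on $k-4$ factors and the bound $C/|u|$ on the other four. For $k\ge4$, the integral of $(1+u^2)|\omega(u/\sqrt k)|^k$ over $|u|>\delta\sqrt k$ is then $O(1/k)$. By Fourier inversion and parity, the density $p_k$ of $(W_1+\dots+W_k)/\sqrt k$ is $C^2$, with
$$
p_k(0)=\phi(0)+O(k^{-1}),\quad p_k'(0)=O(k^{-1/2}),\quad p_k''(0)=-\phi(0)+O(k^{-1}).
$$
The density $h$ of $F_k$ is proportional to $e^{-\lambda x}p_k((x-k\mu_\lambda)/(\sigma_\lambda\sqrt k))$. Hence, for $k$ above a universal constant and $x=k\mu_\lambda$, we have $h(x)>0$ and
\begin{equation}
\label{eq:saddle}
(\log h)'(x)=-\lambda+O\Big(\frac1{k\sigma_\lambda}\Big),\qquad(\log h)''(x)=-\frac{1+O(1/k)}{k\sigma_\lambda^2}<0 .
\end{equation}

Every point of $J(F_k)=kJ(F)$ has the form $k\mu_\lambda$. Indeed, for $\lambda>0$ we have $M(\lambda)=\lambda\int e^{\lambda x}\bar F(x)\,dx$, which is finite exactly when $\lambda<\sup f/\bar F$. The case $\lambda<0$ is symmetric, so $\{M<\infty\}$ is an open interval. For $m\in J(F)$, the function $e^{-\lambda m}M(\lambda)$ tends to $\infty$ at both ends of this interval, and $\mu_\lambda=m$ at its minimum. This proves (i).

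For (ii), note that $\cP_a\subset\cP_0$, and let $\nu=1/a\ge1$. We use a scaling argument of the kind found in \cite{FMW}. For $\lambda>0$,
$$
\lambda^\nu M(\lambda)=\int e^y\big(\lambda\bar F^a(y/\lambda)\big)^\nu dy .
$$
The function $\lambda\bar F^a(y/\lambda)$ is jointly concave on the convex set where it is positive. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $\lambda^\nu M(\lambda)$ is log-concave. This means that $\lambda^2\sigma_\lambda^2\le\nu$, and by reflection the same holds for $\lambda<0$. Now \eqref{eq:saddle} gives
$$
\frac{((\log h)')^2}{-(\log h)''}\le k\big(\sqrt\nu+O(1/k)\big)^2\big(1+O(1/k)\big)\le\nu(k+C).
$$
So $h^t$ is concave on $J(F_k)$ whenever $1/t\ge\nu(k+C)$. If $k_0\ge C+1$, this covers $1/t=\nu(k+k_0)-1$, that is, $t^*=a/(k+k_0)$.
\end{proof}

\section{Further problems}
\label{sec:problems}

\begin{problem}
{\sl Is the infimum in Corollary~\ref{cor:exact} attained?} At $\beta=1-\sqrt{|s|}$, the law in Theorem~\ref{thm:sharp} has $\Gamma(F)=1/(1+s)$. Our estimates do not show whether its high convolution powers lie in $\cP_{s^*}$.
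\end{problem}

\begin{problem}
{\sl Which laws of infinite variance have $\Gamma(F)<\infty$?} The Cauchy law does, while the proof of Theorem~\ref{thm:lower} depends on a Gaussian central range.
\end{problem}

\begin{problem}
{\sl Do four summands suffice in Theorem~\ref{thm:positive}(i)?} Example~\ref{ex:three} excludes three, and we have not computed a numerical value for $k_0$. We also do not know whether (ii) holds with $t^*=a/k$ for all large $k$.
\end{problem}

\section{Appendix: proof of Lemma~\ref{lem:trunc}}
\label{sec:appendix}

\begin{proof}
We follow Cram\'er's method, with \eqref{eq:peak} in place of a condition on higher moments. Put $m=k-j$. Let $X'$ have the law of $X$ given $X\le\epsilon y$, and let $M(\lambda)=Ee^{\lambda X'}$. Let $\mu(\lambda)$, $\sigma^2(\lambda)$ and $\chi(\lambda)$ be the mean, variance and third absolute central moment of $X'$ tilted by $e^{\lambda X'}$.

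We first show that, uniformly for $0\le\lambda\le K/\ell$,
\begin{equation}
\label{eq:moments}
\sigma^2(\lambda)\to1,\qquad\lambda\chi(\lambda)\to0 .
\end{equation}
Take any sequence of such $\lambda$. On $\{X\le\ell\}$ the variables $e^{\lambda X}$ and $\lambda|X|e^{\lambda X}$ are bounded by a constant, and they tend pointwise to $1$ and $0$. By dominated convergence,
$$
E[X^qe^{\lambda X};X\le\ell]\to EX^q\quad(q=0,1,2),\qquad\lambda E[|X|^3e^{\lambda X};X\le\ell]\to0 .
$$
For integers $1\le i\le\epsilon L$, \eqref{eq:peak} gives $\bar F(i\ell)\le\ell^{-2}\exp(-L^{1-\beta}i^\beta)$. The choice of $\epsilon$ gives $Ki\le L^{1-\beta}i^\beta/2$. Splitting $(\ell,\epsilon y]$ at the multiples of $\ell$, we obtain
$$
\ell^{-1}E[X^3e^{\lambda X};\ \ell<X\le\epsilon y]\le e^K\sum_{i\ge1}(i+1)^3\exp(-L^{1-\beta}i^\beta/2)\to0 .
$$
On this event $X^q\le X^3/\ell$ for $q\le2$, and $\lambda X^3\le KX^3/\ell$. So \eqref{eq:moments} follows.

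Next, $|\mu(0)|=E[X;X>\epsilon y]/(1-p)=O(1/y)$, so $m\mu(0)=o(\sqrt k)$. Integrating $\sigma^2=\mu'=(\log M)''$ gives, uniformly in the same range of $\lambda$,
\begin{equation}
\label{eq:cgf}
\begin{aligned}
m\mu(\lambda)&=o(\sqrt k)+(1+o(1))k\lambda,\\
m\log M(\lambda)&=o(\lambda\sqrt k)+(1+o(1))k\lambda^2/2 .
\end{aligned}
\end{equation}

It suffices to prove \eqref{eq:rough} and \eqref{eq:fine} along sequences $z=\zeta y\le(\xi_*+1)y$ for which $z/\sqrt k$ is either bounded above or tends to $+\infty$.

In the first case $\zeta_+\to0$. The total variation distance between $G_m$ and $F_m$ is at most $kp\to0$, and $\ell=o(\sqrt k)$. By the central limit theorem, $\bar G_m(z)$ and $\bar G_m(z+t\ell)$ both equal $\bar\Phi(z/\sqrt k)+o(1)$, which is bounded away from $0$. Both assertions follow.

In the second case, note that $kK/\ell\sim(\xi_*+2)y$. By \eqref{eq:cgf} there is $\lambda\in(0,K/\ell)$ with $m\mu(\lambda)=z$. It satisfies $\lambda\sim z/k$, so that $\lambda\sqrt k\to\infty$. Let $D$ be the centered sum of $m$ independent tilted variables. For $u\in\{0,t\ell\}$,
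$$
\bar G_m(z+u)=M(\lambda)^me^{-\lambda z}\int_u^\infty\lambda e^{-\lambda v}P(u<D\le v)\,dv .
$$
By the Berry--Esseen theorem and \eqref{eq:moments}, the distribution function of $D$ is uniformly within $o(1/(\lambda\sqrt k))$ of that of $N(0,m\sigma^2(\lambda))$. Since $|\lambda u|\le K|t|$ and $\lambda\sqrt k\to\infty$, the integral equals
$$
(1+o(1))\frac{e^{-\lambda u}}{\lambda\sqrt{2\pi k}} .
$$
As $\lambda\ell=b\zeta+o(1)$, taking the ratio of the two values gives \eqref{eq:fine}. Taking logarithms at $u=0$ and using \eqref{eq:cgf}, we find
$$
\log\bar G_m(z)=-(1+o(1))\frac{z^2}{2k}=-L\big(b\zeta^2/2+o(1)\big),
$$
which is \eqref{eq:rough}.
\end{proof}

\begin{thebibliography}{}

\bibitem[Barlow {\em et~al.}(1963)]{BMP}
Barlow, R.~E., Marshall, A.~W., and Proschan, F. (1963).
Properties of probability distributions with monotone hazard rate.
{\em Ann. Math. Statist.}, {\bf 34}, 375--389.

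\bibitem[Borell(1975)]{Borell}
Borell, C. (1975).
Convex set functions in $d$-space.
{\em Period. Math. Hungar.}, {\bf 6}, 111--136.

\bibitem[Brockett and Kemperman(1982)]{BK}
Brockett, P.~L. and Kemperman, J. H.~B. (1982).
On the unimodality of high convolutions.
{\em Ann. Probab.}, {\bf 10}, 270--277.

\bibitem[Brosset {\em et~al.}(2021)]{BKLP}
Brosset, F., Klein, T., Lagnoux, A., and Petit, P. (2021).
Large deviations at the transition for sums of Weibull-like random variables.
arXiv:2007.08164.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR}
Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978).
Strong approximations of the quantile process.
{\em Ann. Statist.}, {\bf 6}, 882--894.

\bibitem[D\"umbgen {\em et~al.}(2017)]{DKW}
D\"umbgen, L., Kolesnyk, P., and Wilke, R. (2017).
Bi-log-concave distribution functions.
{\em J. Statist. Plann. Inference}, {\bf 184}, 1--17.

\bibitem[Fradelizi {\em et~al.}(2016)]{FMW}
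Fradelizi, M., Madiman, M., and Wang, L. (2016).
Optimal concentration of information content for log-concave densities.
In {\em High Dimensional Probability VII}, 45--60. Birkh\"auser.

\bibitem[Jensen(1991)]{Jensen}
Jensen, J.~L. (1991).
Uniform saddlepoint approximations and log-concave densities.
{\em J. Roy. Statist. Soc. Ser. B}, {\bf 53}, 157--172.

\bibitem[Laha {\em et~al.}(2021)]{LMW}
Laha, N., Miao, Z., and Wellner, J.~A. (2021).
Bi-$s^*$-concave distributions.
{\em J. Statist. Plann. Inference}, {\bf 215}, 127--157. arXiv:2006.03989.

\bibitem[Laha and Wellner(2017)]{LW}
Laha, N. and Wellner, J.~A. (2017).
Bi-$s^*$-concave distributions.
arXiv:1705.00252.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
Lov\'asz, L. and Vempala, S. (2007).
The geometry of logconcave functions and sampling algorithms.
{\em Random Structures Algorithms}, {\bf 30}, 307--358.

\bibitem[Nagaev(1969)]{Nagaev}
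Nagaev, A.~V. (1969).
Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I.
{\em Theory Probab. Appl.}, {\bf 14}, 51--64.

\bibitem[Odlyzko and Richmond(1985)]{OR}
Odlyzko, A.~M. and Richmond, L.~B. (1985).
On the unimodality of high convolutions of discrete distributions.
{\em Ann. Probab.}, {\bf 13}, 299--306.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973).
On logarithmic concave measures and functions.
{\em Acta Sci. Math. (Szeged)}, {\bf 34}, 335--343.

\bibitem[Saumard(2019)]{Saumard}
Saumard, A. (2019).
Bi-log-concavity: some properties and some remarks towards a multi-dimensional extension.
arXiv:1903.07347.

\end{thebibliography}

\end{document}
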